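# The Price of Inherited Descent: Two-tier Ancestral Discovery under Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Two-tier methods such as ASCEND learn an ancestral order by letting the relations already found choose the next conditioning set. Their completeness is measured against algorithms that ask the same kind of question. We ask whether such bootstrapping, in any form, can reach every identifiable order when common causes are hidden, and what it must cost.

**Results:** Two numbers set the cost: the largest number $k$ of immediate ancestors of a variable, and the number $h$ of variables that must be added at a time to keep a growing ancestral set identifiable. With $d_X$ foreground variables, $d_X^{\Theta(kh)}$ conditional independence tests are necessary and, up to a factor linear in the size of the background, sufficient. Density and confounding are unrestricted. For $h=1$ the exponent is $k+O(1)$. When $h$ is large, bootstrapping can fail entirely. We construct identifiable systems of four disjoint chains in which naming one true ancestral pair with probability 0.51 takes $\Omega(2^{d_X/4})$ tests, even given the skeleton and a topological order. Conversely, $O(\log d_X)$ randomly attached background variables give $h=1$ whenever the foreground is an ancestral graph.

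## Introduction

In many multi-omic studies a background layer $\mathbf Z$, such as genotype, is known to precede a foreground layer $\mathbf X$, such as expression. The confounder blanket learner (CBL; Watson and Silva, 2022) and ASCEND (Asiedu and Watson, 2026) use this knowledge to infer which foreground variables are ancestors of which. Both start from the background and feed each discovery into later tests. ASCEND calls its version *inherited descent*.

Without hidden variables, bootstrapping is known to work. A directed acyclic graph (DAG) that is alone in its Markov equivalence class can be learned with polynomially many conditional independence (CI) tests, however dense it is (Shiragur et al., 2024). Exponential cost in that setting comes from large cliques that cannot be oriented (Franquesa Monés et al., 2026). One might therefore expect every identifiable order to be cheap to find.

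Expression data, however, usually have unmeasured common causes. ASCEND is formulated for a fully observed DAG. CBL permits hidden variables, but its completeness theorem compares it only with *lazy oracle* algorithms, which condition on all common known non-descendants. This leaves open whether a better choice of conditioning sets would recover every identifiable order at polynomial cost.

We show that no choice does, and we determine the cost up to a constant factor in the exponent. The upper bound comes from a new algorithm, HEIR, which conditions on unions of a few previously learned ancestor sets. The lower bounds apply to every algorithm that uses CI tests.

The next sections state the results and compare them with earlier methods. The supplementary sections contain the algorithm and all proofs.

## Results

### Immediate ancestors and step size

Write $d=d_X+d_Z$. We allow arbitrary hidden common causes, within and between tiers, and assume an exact CI oracle.

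A foreground variable $u$ is an *immediate ancestor* of $v$ if $u$ is an ancestor of $v$ and no observed variable lies between them in the ancestral order. A variable can have many parents and only one immediate ancestor.

Following the confounder blanket principle of Watson and Silva, we call $a\perp b\mid S$ a *blanket statement* if $b\in\mathbf X$ and $S\supseteq\mathbf Z\setminus\{a\}$. A set $A\subseteq\mathbf X$ is *ancestral* if it contains all foreground ancestors of its members.

**Definition 1.** An ancestral set $A$ is *self-identifying* if every two-tier graph on $\mathbf Z\cup A$ that agrees with the truth on the blanket statements within $\mathbf Z\cup A$ has the true ancestral order on $A$. The order is *identifiable* if $\mathbf X$ is self-identifying. In that case the *step size* is the least $h$ for which there are self-identifying ancestral sets
$$\emptyset=A_0\subset A_1\subset\dots\subset A_T=\mathbf X,\qquad |A_{t+1}\setminus A_t|\le h.$$

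Let $\mathcal C(k,h)$ be the class of systems with step size at most $h$ and at most $k$ immediate ancestors per variable. Every identifiable system belongs to some such class.

### The cost of an identifiable order

**Theorem 1 (Upper bound).** HEIR with budget $\ell$ makes $O(d\,d_X^{\ell+5})$ tests and records only true relations. If the system is in $\mathcal C(k,h)$ and $\ell\ge kh$, it returns the whole ancestral order. More generally, it resolves every ancestral set whose subsystem is in some $\mathcal C(k,h)$ with $kh\le\ell$.

The computation per test is polynomial. The parameters need not be known, since one can raise $\ell$ until every pair is resolved.

**Theorem 2 (Lower bound).** Fix $k,h\ge1$ and let $d_Z\ge2$. Any randomised algorithm that recovers the order on $\mathcal C(k,h)$ with probability at least $2/3$ needs
$$\Omega\!\left(d_X^{\,k\max\{1,\lfloor h/4\rfloor-2\}}\right)$$
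tests in the worst case, even if it may condition on arbitrary sets.

This exponent is at least $kh/15$, so the two parameters multiply. For $h=1$ the exponents in Theorems 1 and 2 differ only by an additive constant.

### Identifiable systems with no foothold

A hard instance might hide one difficult relation among many easy ones. The following systems hide all of their ancestral pairs, although $k=1$.

**Theorem 3 (Four chains).** Let $d_X\ge8$ be a multiple of four, and let $d_Z\ge0$. There is a distribution on two-tier maximal ancestral graphs with these properties.

1. All the graphs share one skeleton and one topological order.
2. In each graph the foreground order is identifiable and consists of four disjoint chains.
3. If an algorithm makes $q$ tests and outputs a foreground pair $(x,y)$, then $x$ is an ancestor of $y$ with probability at most $\tfrac12+q\,2^{\,2-d_X/4}$.

Probability $1/2$ is achievable with no tests. The chains form two pairs, and the evidence for the bottom of either pair involves the top of the other. Every independence that carries ancestral information beyond what the graphs share requires $d_X/4-2$ correct binary guesses at once.

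### A small random background removes the obstruction

The ASCEND simulator draws each edge from $\mathbf Z$ to $\mathbf X$ with a fixed probability. Under this mechanism the step size collapses, even for an adversarial foreground.

**Theorem 4 (Random background).** Fix any graph on $\mathbf Z$ and any foreground graph in which no bidirected edge joins a variable to one of its ancestors. Join the tiers by including each edge $z\to x$ independently with probability $p\in(0,1)$. If
$$d_Z\ge\frac{\ln(d_X^2/\delta)}{p(1-p)},$$
then with probability at least $1-\delta$ the order is identifiable with step size one. HEIR then recovers it with $O(d\,d_X^{k+5})$ tests.

For fixed $p$ and $k$, and $d_Z$ polynomial in $d_X$, every algorithm that succeeds with probability $2/3$ on all such foregrounds needs $\Omega((d_X/\log d_X)^k)$ tests.

At the simulator's value $p=0.2$, 153 background variables give step size one for 20,000 foreground variables with probability at least 0.99.

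## Comparison against CBL and ASCEND

Suppose that $v$ has $k$ foreground parents and is confounded with every other foreground variable. Suppose also that a background variable $z$ affects all foreground variables except $v$. A set that separates $z$ from $v$ must include the parents and exclude the rest.

Both groups are non-descendants of $v$, and both lie in its Markov blanket. Neither the full set of non-descendants nor its blanket therefore separates $z$ from $v$. HEIR searches for the immediate ancestors and inherits everything above them.

The lower bounds show that this search cannot be avoided. Any method whose test count is a polynomial of fixed degree, including CBL and ASCEND, misses some orders in $\mathcal C(k,1)$ once $k$ is large enough. It also misses some in $\mathcal C(1,h)$ once $h$ is large enough. HEIR can be started from any correct partial order, including the oracle output of CBL.

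## Comparison against causal discovery baselines

Shiragur et al. (2024) learn an identifiable DAG with $O(d^5)$ tests. Franquesa Monés et al. (2026) learn an essential graph with $d^{O(s)}$ tests, where $s$ is the size of its largest undirected clique. Both results concern DAG independence models. Theorem 3 shows that polynomial recovery of identifiable structure does not extend to hidden confounding.

With hidden variables, FCI+ (Claassen et al., 2013) is polynomial at bounded degree. L-MARVEL (Akbari et al., 2021) uses $O(d^2+d\Delta^22^\Delta)$ tests, where $\Delta$ bounds the combined size of a variable's parents, its district and the district's parents. These algorithms recover the whole equivalence class. But the degree and $\Delta$ can both be linear in $d_X$ within $\mathcal C(1,1)$, where their bounds are exponential and HEIR is polynomial.

Hiding a single separating set is an established way to prove lower bounds (Zhang et al., 2024; see also Akbari et al., 2021). Our constructions must do this while keeping every ancestral relation identifiable and $k$ small. The four-chain construction is motivated by the observation of Drton and Richardson (2008) that bidirected edges between vertices with nested neighbourhoods can be oriented without changing the model.

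## Discussion

Under hidden confounding, an order can be determined by the independences and still be infeasible to find by testing them. The step size measures how far ahead the evidence for a relation may lie. The number of immediate ancestors measures how much must be guessed for each new variable.

**Limitations.** All results count oracle tests. HEIR conditions on the whole background, and we give no finite-sample guarantee. The lower bounds do not constrain methods that use other features of the distribution. For $h>1$ the constant in the exponent remains open. Outside the ancestral sets covered by Theorem 1, we guarantee only soundness.

### Conclusion

Inherited descent, combined with a search over immediate ancestors, recovers every identifiable order. Its exponent is within a constant factor of the best possible for any constraint-based method.

## A. HEIR: Method Details

### Notation and definitions

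The system is an acyclic directed mixed graph $\mathcal G$ on $\mathbf V=\mathbf Z\cup\mathbf X$. Bidirected edges represent hidden common causes. We write $x\prec y$ if $x$ is a proper ancestor of $y$. The sets $\mathrm{An}(\cdot)$ contain proper ancestors, while $\mathrm{An}[\cdot]$ and $\mathrm{De}[\cdot]$ also contain their arguments. The notation $x\ast\!\!\to y$ means $x\to y$ or $x\leftrightarrow y$. A graph is *ancestral* if it is acyclic and no bidirected edge joins a vertex to one of its ancestors.

A walk is *open* given $S$ if its non-colliders lie outside $S$ and its colliders lie in $\mathrm{An}[S]$. It is *strictly open* if its colliders also lie in $S$. The existence of an open walk, a strictly open walk and an open path between $a,b\notin S$ are equivalent, and define m-connection. An open path stays within $\mathrm{An}[S\cup\{a,b\}]$.

A closed segment with arrowheads at both ends can be deleted from a strictly open walk. Indeed, if its base vertex is in $S$, the edges outside the segment have arrowheads there, and otherwise they have tails.

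We use three standard facts. For the first two see Claassen and Heskes (2011) and Magliacane et al. (2016, Lemma 1). For the third see Richardson and Spirtes (2002).

- **(F1)** If $a\perp b\mid S$ and $a\not\perp b\mid S\cup\{u\}$, then $u\notin\mathrm{An}[S\cup\{a,b\}]$.
- **(F2)** If $a\perp b\mid S$ and $a\not\perp b\mid S\setminus\{u\}$, then $u$ is an ancestor of a member of $(S\setminus\{u\})\cup\{a,b\}$.
- **(F3)** Each acyclic directed mixed graph has a maximal ancestral graph (MAG) with the same separations and ancestors. Two vertices are adjacent in the MAG exactly when the original graph joins them by an *inducing path*, whose interior vertices are all colliders and ancestors of an endpoint. Non-adjacent $a,b$ are separated by $\mathrm{An}[\{a,b\}]\setminus\{a,b\}$.

### Assumptions

**Assumption 1.** No member of $\mathbf X$ is an ancestor of a member of $\mathbf Z$. We call such a graph *two-tier*.

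**Assumption 2.** The oracle reports $a\perp b\mid S$ exactly when $S$ m-separates $a$ and $b$ in $\mathcal G$.

### The HEIR algorithm

HEIR keeps a record of statements $x\prec y$ and $x\not\prec y$. Initially it holds $x\not\prec z$ for all $x\in\mathbf X$ and $z\in\mathbf Z$. Let $L[K]$ denote $K$ together with the recorded ancestors of its members. Sweeps are repeated until one adds nothing.

**Step 1 (Inherit).** For every $a\in\mathbf V$, $b\in\mathbf X\setminus\{a\}$ and $K\subseteq\mathbf X$ with $|K|\le\ell$, test $a\perp b\mid S$ for
$$S=\bigl(\mathbf Z\cup L[K\cup\{a,b\}]\bigr)\setminus\{a,b\}.$$

**Step 2 (Orient).** Apply these rules to each independence found.

- **(R1) Deactivation.** In a copy of $S$, delete foreground members one at a time while preserving the independence, until no single deletion is possible. For each surviving foreground $u$ with $u\not\prec a$ recorded, record $u\prec b$.
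- **(R2) Activation.** For each foreground $u\notin S\cup\{a,b\}$ with $a\not\perp b\mid S\cup\{u\}$, record $u\not\prec y$ for all $y\in S\cup\{a,b\}$.
- **(R3) Independence.** If $a\in\mathbf X$ and, for every $s\in S$, either $a\not\prec s$ or $s\not\prec b$ is recorded, record $a\not\prec b$.
- **(R4) Collider chain.** Let $a=x_0,x_1,\dots,x_t,x_{t+1}=b$ be distinct foreground variables, with $t\ge1$ and $x_1,\dots,x_t\in S$. Suppose that consecutive variables are linked, as defined below. If $x_i\not\prec x_{i-1}$ is recorded for $1\le i\le t$, and $x_i\not\prec x_{i+1}$ for $1\le i<t$, record $x_t\prec b$.

For a pair $x,y$, put $J=\{x,y\}\cap S$ and
$$T=\{s\in S\setminus J:\ j\not\prec s\text{ is recorded for all }j\in J\}.$$
The pair is *linked* if $x\not\perp y\mid T$ and every member of $S\setminus(T\cup J)$ is recorded as a non-ancestor of every member of $T\cup\{x,y\}$. Once the links have been tested, R4 is a reachability computation.

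**Step 3 (Close).** Close $\prec$ transitively, and record $y\not\prec x$ whenever $x\prec y$ is recorded.

Every test is a blanket statement. R1–R3 adapt rules of Claassen and Heskes (2011), Entner et al. (2013) and CBL. R4 is a form of the discriminating-path rule that needs no knowledge of adjacencies, and is related to the inferred blocking nodes of Claassen and Heskes. Bernstein et al. (2020) also take conditioning sets from a candidate partial order, in a greedy search whose consistency they conjectured.

## B. Theoretical Guarantees

### Soundness

**Lemma 1.** Every recorded statement is true.

*Proof.* Assume that all earlier records are true. R2 is F1, and Step 3 is valid in any acyclic graph.

*R1.* By F2 and Assumption 1, each foreground survivor is an ancestor of another foreground survivor, of $a$ or of $b$. By acyclicity it is an ancestor of $a$ or $b$.

*R3.* A directed path from $a$ to $b$ would have to be blocked at some $s\in S$ with $a\prec s\prec b$.

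*R4.* Suppose that $x_t\not\prec b$. For each link $x,y$, take a path that is open given its set $T$. The path lies in $\mathrm{An}[T\cup\{x,y\}]$, so it avoids $S\setminus(T\cup J)$. Its non-colliders therefore lie outside $S$, and its colliders lie in $\mathrm{An}[S]$.

The path has an arrowhead at each $j\in J$, since otherwise $j$ would be an ancestor of a member of $T$ or of the other endpoint. Concatenating these paths gives a walk from $a$ to $b$ that is open given $S$. This is a contradiction. ∎

### Completeness

We first remove confounding between the tiers.

**Lemma 2 (Normal form).** There is a MAG $\mathcal M$ with the same blanket statements and foreground order as $\mathcal G$, and with no arrowhead at any background variable. If $a\in\mathbf V$ and $b\in\mathbf X$ are non-adjacent in $\mathcal M$, then $a\perp b\mid S_{ab}$, where
$$S_{ab}=(\mathbf Z\cup\mathrm{An}[\{a,b\}])\setminus\{a,b\}.$$

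*Proof.* Call a walk a $\mathbf Z$-walk if all its interior vertices are colliders in $\mathbf Z$. Form $\mathcal G^\circ$ by keeping only the edges within $\mathbf X$, and then adding

- $z\to x$ whenever a $\mathbf Z$-walk joins $z\in\mathbf Z$ to $x\in\mathbf X$;
- $x\leftrightarrow y$ whenever a $\mathbf Z$-walk with non-empty interior joins distinct $x,y\in\mathbf X$.

The foreground order is unchanged.

Consider a strictly open walk from $a$ to $b$ given $S\supseteq\mathbf Z\setminus\{a\}$. Start it at its last visit to $a$. Every interior background vertex is then a collider, and every edge between the tiers has an arrowhead at its foreground end. Contracting the maximal $\mathbf Z$-walks through the background, and deleting the closed ones, gives a strictly open walk in $\mathcal G^\circ$. Conversely, expand the added edges of a strictly open walk in $\mathcal G^\circ$ and start at the last visit to $a$. Thus the blanket statements agree.

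Let $\mathcal M$ be the MAG of $\mathcal G^\circ$. An inducing path from $z\in\mathbf Z$ starts with $z\to w$, where $w$ is the other endpoint or one of its ancestors. So $z$ is an ancestor of each of its neighbours and receives no arrowhead. Conditioning on such vertices opens no path, and the last claim follows from F3. ∎

Consider an edge $x\to y$ or $x\leftrightarrow y$. A *witness* for $(x,y)$ is a vertex $c\ne y$, not adjacent to $y$, with a path
$$c\ast\!\!\to w_1\leftrightarrow\dots\leftrightarrow w_t=x,\qquad t\ge1,$$
in which $w_1,\dots,w_{t-1}$ are parents of $y$.

The next lemma is essentially the mark-change lemma of Zhang and Spirtes (2005). We give a proof that does not require maximality.

**Lemma 3.** Suppose that two ancestral graphs differ only in that one has $x\to y$ and the other has $x\leftrightarrow y$. If $(x,y)$ has no witness, they have the same separations.

*Proof.* Work in the union of the graphs, and let $f$ be either edge between $x$ and $y$. It suffices to turn any strictly open walk into one that avoids $f$. Among strictly open walks with the same endpoints, choose one that uses $f$ least often and, subject to this, is shortest. It has no closed segment with arrowheads at both ends.

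Suppose that it uses $f$, and read it so that this use runs from $x$ to $y$. If $x$ starts the walk, or the preceding edge has a tail at $x$, we can exchange $f$ for the other edge. So the preceding edge has an arrowhead at $x$.

Move backwards over colliders that are parents of $y$ other than $x$, and stop at the first other vertex $c$. This gives a segment
$$c\ast\!\!\to w_1\leftrightarrow\dots\leftrightarrow w_t=x\ast\!\!\to y.$$
If $c=y$, ancestrality forces $t=1$ and $y\leftrightarrow x$, giving an excluded closed segment. If $c=x$, then $x\leftrightarrow w_1$ gives such a segment, while $x\to w_1\to y$ is incompatible with $x\leftrightarrow y$. Hence $c\notin\{x,y\}$.

As there is no witness, $c$ is adjacent to $y$. The edge is not $y\to c$, because $c\ast\!\!\to w_1\to y\to c$ would violate ancestrality of the graph containing $x\to y$. Replace the segment by $c\ast\!\!\to y$. The status of $y$ is unchanged, and so is that of $c$:

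- If $c$ was a collider, it is not a parent of $y$, so $c\leftrightarrow y$.
- If $c\to w_1$, then $c$ is an ancestor of $y$ in the graph containing $x\to y$, so $c\to y$.
- Otherwise $c$ starts the walk or has a tail on its preceding edge.

The new walk uses $f$ less often, a contradiction. ∎

**Lemma 4.** Let $A$ be self-identifying. Suppose that the last sweep tests $a\perp b\mid S_{ab}$ in Step 1 for all distinct $a\in\mathbf Z\cup A$ and $b\in A$. Then every true statement $x\prec y$ or $x\not\prec y$ about distinct members of $A$ is recorded.

*Proof.* The last sweep changes nothing, so the record is closed under the rules for these tests. Work in the subgraph of $\mathcal M$ induced by $\mathbf Z\cup A$.

Suppose that exchanging $x\to y$ and $x\leftrightarrow y$ within $A$ leaves this graph ancestral. The exchange alters the order on $A$, so it must alter a blanket statement. By Lemma 3, $(x,y)$ has a witness. In particular, $(u,v)$ has a witness whenever $u$ is an immediate ancestor of $v$.

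*Stage 1. If $x_0\leftrightarrow y_0$, then $x\not\prec y$ is recorded for all $x\in\mathrm{De}[x_0]$ and $y\in\mathrm{An}[y_0]$.*

Move the first endpoint to an ancestor, or the second to a descendant, or both, for as long as the endpoints can stay joined by a bidirected edge. This gives $x^*\in\mathrm{An}[x_0]$ and $y^*\in\mathrm{De}[y_0]$ such that $x^*\leftrightarrow y^*$ is the only bidirected edge between $\mathrm{An}[x^*]$ and $\mathrm{De}[y^*]$.

Replacing this edge by $x^*\to y^*$ leaves the graph ancestral, so there is a witness $c$. The path
$$c\ast\!\!\to w_1\leftrightarrow\dots\leftrightarrow x^*\leftrightarrow y^*$$
is blocked by $S=S_{cy^*}$, and all its interior vertices other than $x^*$ are in $S$. Hence $x^*\notin\mathrm{An}[S\cup\{c,y^*\}]$. Its descendant $x$ therefore lies outside $S\cup\{c,y^*\}$, and conditioning on $x$ opens the path. Since $y\in S\cup\{c,y^*\}$, R2 records $x\not\prec y$.

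*Stage 2. Every true non-ancestral relation is recorded.*

Fix a topological order of $A$. We show that $x\not\prec u$ is recorded whenever $x$ comes after $u$. This suffices, because every true relation $x\not\prec u$ arises in this way for some topological order. Use induction on the position of $u$ and, for fixed $u$, on the position of $x$.

If $x$ and $u$ are non-adjacent, every foreground $s\in S_{xu}$ comes before $x$. By induction, $x\not\prec s$ is recorded if $s$ comes before $u$, and $s\not\prec u$ is recorded otherwise. So R3 applies. If $x\leftrightarrow u$, use Stage 1.

It remains to treat $u\to x$. Choose $v\in\mathrm{An}[x]$ that has $u$ as an immediate ancestor, and take a witness $c$ for $(u,v)$. If its path has $t\ge2$, then $w_{t-1}\leftrightarrow u$ and $x\in\mathrm{De}[w_{t-1}]$, so Stage 1 applies.

Otherwise $c\ast\!\!\to u$. Then $u\not\prec c$ is recorded, by initialisation, induction or Stage 1. There are two cases.

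- *$c$ and $x$ are non-adjacent.* Every separator contains $u$, because of the path $c\ast\!\!\to u\to x$. R1 records $u\prec x$, and Step 3 records $x\not\prec u$.
- *$c$ and $x$ are adjacent.* Then $x\ne v$. Since $u\not\prec c$, the edge is $c\ast\!\!\to x$, and $S_{cv}\cup\{c\}$ contains no descendant of $v$. Adding $x$ to $S_{cv}$ opens $c\ast\!\!\to x\leftarrow\dots\leftarrow v$. As $u\in S_{cv}$, R2 records $x\not\prec u$.

*Stage 3. Every true ancestral relation is recorded.*

By transitivity it suffices to consider an immediate ancestor $u$ of $v$. Take a witness $c$, with path $c,w_1,\dots,w_t=u$.

Suppose that $c\in\mathbf Z$. Every separator of $c$ and $v$ contains each $w_i$, by induction along the paths $c\ast\!\!\to w_1\leftrightarrow\dots\leftrightarrow w_i\to v$. So R1 records $u\prec v$.

Suppose that $c\in\mathbf X$. Apply R4 to $c,w_1,\dots,w_t,v$ with $S=S_{cv}$. The required non-ancestral relations follow from the arrowheads and are recorded by Stage 2. Consecutive vertices are adjacent, so they are dependent given any set.

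For each consecutive pair, Stage 2 gives $T=S\setminus\mathrm{De}[J]$. A member $s$ of $S\setminus(T\cup J)$ is a proper descendant of some $j\in J$. So $s$ is an ancestor neither of $j$ nor of any member of $T$. Nor is it an ancestor of the other vertex of the pair. That would contradict the arrowhead at $j$ or, for the last pair, the immediacy of $u$. These relations are recorded too, so all pairs are linked and R4 records $u\prec v$. ∎

### Complexity

*Proof of Theorem 1.* By Lemma 1 the record gains at most $d_X^2$ entries, so there are $O(d_X^2)$ sweeps. Each examines $O(d\,d_X^{\ell+1})$ statements, and the rules make $O(d_X^2)$ further tests per statement. This gives the test bound.

Take sets $A_0\subset A_1\subset\dots$ as in Definition 1, ending at $\mathbf X$ or at the ancestral set in question. We show by induction that the final record resolves each of them. Suppose that it resolves $A_t$. Let $a\in\mathbf Z\cup A_{t+1}$ and $b\in A_{t+1}$, and let $K$ consist of the immediate ancestors of the members of
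$$\mathrm{An}[\{a,b\}]\cap(A_{t+1}\setminus A_t).$$
Then $|K|\le kh$.

We claim that Step 1 with this $K$ produces $S_{ab}$. By soundness it produces a subset. Conversely, let $x$ be a foreground ancestor of an endpoint $e\in\{a,b\}$. If $e\in A_t$, then $x\prec e$ is recorded. Otherwise follow a chain of immediate ancestors from $x$ to $e$, and consider the first vertex after $x$ that lies outside $A_t$. Its predecessor is in $K$, and either equals $x$ or lies in $A_t$. In both cases $x\in L[K]$.

Lemma 4 now shows that the record resolves $A_{t+1}$. ∎

## C. Hard Instances

### Interlocking chains

Fix $m\ge1$, $r\ge2$ and $k\ge1$. The foreground has two *sides*. Each side has layers $0,\dots,m$ of $r$ *chain vertices* each, and a *pool* assigned to layer $-1$. Either both pools are empty, with $k=1$ and $N=0$, or both have at least $N\ge\max\{2,(k-1)(m-1)\}$ vertices.

Choose an order independently on each side.

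1. Join consecutive layers $0,\dots,m$ by independent uniform perfect matchings, directed towards the higher layer. This forms $r$ chains.
2. Independently for each chain, choose $m-1$ disjoint $(k-1)$-subsets of that side's pool uniformly at random. Make them ancestors of the chain's vertices in layers $2,\dots,m$, respectively.
3. Close transitively.

Every vertex has at most $k$ immediate ancestors. Write $x^-$ for the predecessor of $x$ on its chain.

The edges are as follows.

- Any two vertices on the same side are adjacent unless both are in the pool. The edge is directed according to the order if they are comparable, and is bidirected otherwise.
- Vertices on opposite sides, in layers $i$ and $j$, are joined by a bidirected edge exactly when $i+j=m$ or $i+j\ge m+2$.
- Every background variable is a parent of every foreground variable, and has no other edges.

The graph is ancestral. Its skeleton and layers do not depend on the random choices. In this subsection, ancestor sets are taken within the foreground.

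**Lemma 5.** For $a,b\in\mathbf X$ and $S\subseteq\mathbf X\setminus\{a,b\}$, we have $a\perp b\mid\mathbf Z\cup S$ exactly in these cases.

1. The vertices $a,b$ share a pool, and $S$ contains no chain vertex of their side.
2. They are on opposite sides and $I+J<m$, where $I$ and $J$ are the highest layers met by $S\cup\{a,b\}$ on the sides of $a$ and $b$.
3. They are on opposite sides, their layers sum to $m+1$, and $S=\mathrm{An}(a)\cup\mathrm{An}(b)$.

*Proof.* Paths through $\mathbf Z$ are blocked. Two non-adjacent vertices on one side are both in the pool. Any chain vertex of that side is a collider between them. If $S$ contains none, both are isolated in $\mathrm{An}[S\cup\{a,b\}]$. This gives case 1.

Now let $a$ and $b$ be on opposite sides. If $I+J<m$, no edge within $\mathrm{An}[S\cup\{a,b\}]$ joins the sides. This gives case 2.

Suppose that $I+J\ge m$, so $I,J\ge0$. Let $x=a$ if $a$ is in layer $I$. Otherwise choose $x\in S$ in layer $I$ on that side, and note that $a\ast\!\!\to x$. Choose $y$ likewise for $b$.

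If $I+J\ne m+1$, then $x\leftrightarrow y$, and the path through $a,x,y,b$, with repetitions omitted, is open.

If $I+J=m+1$ and $x\ne a$, use $x^-$ in place of $x$. We have $x^-\in\mathrm{An}[S]$ and $x^-\leftrightarrow y$. Its layer is at least that of $a$, so $x^-=a$ or $a\ast\!\!\to x^-$. Again the path is open. The case $y\ne b$ is symmetric.

There remains the case $x=a$, $y=b$ and $I+J=m+1$. Suppose that $S$ separates $a$ and $b$.

- The path $a\leftarrow a^-\leftrightarrow b$ forces $a^-\in S$.
- For any other $s\in\mathrm{An}(a)$, the path $a\leftarrow s\ast\!\!\to a^-\leftrightarrow b$ forces $s\in S$.
- Any further $s\in S$ on this side has layer at most $I$, so it is incomparable with both $a$ and $a^-$. It would open $a\leftrightarrow s\leftrightarrow a^-\leftrightarrow b$.

By symmetry, $S=\mathrm{An}(a)\cup\mathrm{An}(b)$.

Conversely, for this $S$ an open path would lie in $S\cup\{a,b\}$, with every interior vertex a collider. It must begin with $a\leftrightarrow b^-$. Within this set, every other edge with an arrowhead at $b^-$ comes from a parent of $b^-$. That parent would be a non-collider in $S$. So no open path exists. ∎

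In particular, every non-adjacent pair can be separated, so the graph is a MAG.

**Lemma 6.** Any set consisting of both pools and at least two whole chains from each side is self-identifying. The system is in $\mathcal C(k,4m+4)$.

*Proof.* Let $\mathcal G'$, with order $\prec'$, be a two-tier graph with the same blanket statements on such a set. Foreground variables that are independent given $\mathbf Z$ are incomparable in $\mathcal G'$. Thus each pool vertex is incomparable with all other pool vertices and with the whole opposite side. By case 1 of Lemma 5 and F1, no chain vertex of its own side is its ancestor either.

Let $a$ be in layer $i\ge1$, and let $b$ be on the opposite side in layer $m+1-i$. Adding any other foreground vertex to their separator destroys the independence. By F1, $\mathrm{An}[a]\cup\mathrm{An}[b]$ is ancestral in $\mathcal G'$.

Intersect these sets for two choices of $b$ on different chains. The intersection is ancestral, and consists of $\mathrm{An}[a]$ and possibly some vertices of the opposite pool. The latter are incomparable with the side of $a$. Hence $\mathrm{An}[a]$ is ancestral in $\mathcal G'$.

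If $a$ is in layer 1, then $\mathrm{An}[a]=\{a^-,a\}$. By F2, $a^-$ is an ancestor in $\mathcal G'$ of $a$ or of a member of $\mathrm{An}[b]$. The latter set is ancestral and omits $a^-$, so $a^-\prec' a$. By acyclicity, $a^-$ has no foreground ancestor in $\mathcal G'$. We have now covered every layer, so $x\prec' y$ implies $x\prec y$.

Finally, let $u$ be an immediate ancestor of $a$, and choose $b$ as above. Removing $u$ from their separator $S$ destroys the independence. The only true descendant of $u$ in $(S\setminus\{u\})\cup\{a,b\}$ is $a$, so F2 gives $u\prec' a$. The two orders coincide.

For the step size, first add the pool vertices one at a time. They are pairwise independent given $\mathbf Z$, so each resulting set is self-identifying. Then add two chains from each side together, and the remaining chains one at a time. ∎

**Lemma 7.** Put
$$\varepsilon^{-1}=r^{m-1}\binom{N}{(k-1)(m-1)}.$$
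There is a fixed default oracle such that any algorithm making $q$ tests receives the same answers from the true and default oracles with probability at least $1-q\varepsilon$.

*Proof.* A foreground variable and a background variable are always dependent. Two foreground variables are dependent whenever the conditioning set omits a background variable. Two background variables are dependent exactly when the conditioning set meets $\mathbf X$. The default oracle gives these answers, and answers the remaining tests by Lemma 5 with case 3 omitted.

Fix $S\subseteq\mathbf X$. If it occurs in case 3 with layers $i,j$, then it has exactly one vertex in each of layers $0,\dots,i-1$ on the first side. It also has $(k-1)(i-1)$ vertices from that side's pool. The same holds with $j$ on the second side. In particular, $S$ determines $i$ and $j$.

The chosen chain vertices lie on one chain per side with probability $r^{-(i-1)-(j-1)}=r^{-(m-1)}$. Given the chains, the two sets of pool ancestors are independent and uniform. Since $\binom Ns\binom Nt\ge\binom N{s+t}$, the probability that $S$ occurs in case 3 is at most $\varepsilon$.

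Fix the algorithm's random bits and run it against the default oracle. Its conditioning sets are then fixed. A union bound over them proves the claim. ∎

*Proof of Theorem 3.* Take $k=1$, $r=2$, empty pools and $m=d_X/4-1$. Lemma 6 gives identifiability. The output under the default oracle is independent of the matchings, and any fixed pair is ancestral with probability at most $1/2$. Apply Lemma 7 with $\varepsilon=2^{1-m}$. ∎

The theorem also holds for tests between sets of variables, because two sets are m-separated exactly when all pairs of their members are.

### One hidden set of immediate ancestors

Let the foreground consist of disjoint directed paths $B_1,\dots,B_N$ and one further vertex $v$. Choose a $k$-subset $K\subseteq\{1,\dots,N\}$. For each $s\in B_i$, add $s\to v$ if $i\in K$ and $s\leftrightarrow v$ otherwise. The foreground graph is ancestral, and every vertex has at most $k$ immediate ancestors.

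**Lemma 8.** Suppose that the edges at $\mathbf Z$ do not depend on $K$, and that each background variable is a parent of $v$ or has a child in every $B_i$. If $K$ is uniform, an algorithm making $q$ tests finds it with probability at most $(2q+1)/\binom Nk$.

*Proof.* A vertex not adjacent to $v$ is a background variable $z$ with a child $f_i$ in each $B_i$. If $z\perp v\mid S$, then $f_i\in S$ exactly when $i\in K$. So any statement $a\perp v\mid S$ holds for at most one $K$.

Since $v$ has no children, a statement not involving $v$ does not depend on $K$. Also, $a\not\perp b\mid S\cup\{v\}$ holds exactly when $a\not\perp b\mid S$, or when both $a\not\perp v\mid S$ and $b\not\perp v\mid S$. To see this, split or concatenate strictly open walks at $v$.

Each test therefore has a default answer that is correct for all but two values of $K$. With the random bits fixed, the run equals the default run for all but $2q$ values. The default output is correct for at most one value. ∎

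*Proof of Theorem 2.* First take $N=d_X-1$ singleton paths $B_i=\{s_i\}$. Let one background variable $z'$ have only the edge $z'\to v$. Let every other background variable be a parent of each $s_i$, with no other edges, and fix one such variable $z$.

The $s_i$ are pairwise independent given $\mathbf Z$, so all their subsets are self-identifying. The independence $z'\perp s_i\mid\mathbf Z\setminus\{z'\}$ is destroyed by adding $v$, so F1 identifies $v\not\prec s_i$. Finally,
$$z\perp v\mid(\mathbf Z\setminus\{z\})\cup\{s_i:i\in K\},$$
and adding or removing any $s_i$ destroys this independence. By F1 and F2, the ancestors of $v$ are identified. The system is thus in $\mathcal C(k,1)$, and Lemma 8 gives the bound $\Omega(d_X^k)$.

For $h\ge12$, use the interlocking chains with
$$m=\lfloor h/4\rfloor-1,\qquad r=\left\lfloor\frac{d_X}{4m+4}\right\rfloor,\qquad N=\lfloor d_X/4\rfloor,$$
dividing all remaining vertices as evenly as possible between the pools. By Lemma 6 the system is in $\mathcal C(k,h)$. A fixed order is correct with probability at most $1/2$. By Lemma 7, success probability $2/3$ requires
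$$q\ge\frac1{6\varepsilon}=\Omega\bigl(d_X^{k(m-1)}\bigr).\qquad∎$$

## D. Random Backgrounds

The argument uses a strongly separating system. Kocaoglu et al. (2017) use the same device for interventions with known targets. Here the children of each background variable are unknown.

*Proof of Theorem 4.* For distinct $u,v\in\mathbf X$, the probability that no background variable is a parent of $u$ but not of $v$ is
$$(1-p(1-p))^{d_Z}\le\delta/d_X^2.$$
So with probability at least $1-\delta$, every ordered pair has such a variable $z$. Assume this event.

For this $z$, put $S=(\mathbf Z\cup\mathrm{An}(v))\setminus\{z\}$. Then $z\perp v\mid S$. Indeed, an open path lies in $\mathbf Z\cup\mathrm{An}[v]$, where every edge at $v$ comes from a parent. That parent is not $z$, so it is a non-collider in $S$.

Let $A$ be any ancestral set, and let $\mathcal G'$ be a two-tier graph with the same blanket statements on $\mathbf Z\cup A$. We show that $u\not\prec v$ implies $u\not\prec' v$, by induction on $v$ in topological order. Suppose that $\mathcal G'$ has a directed path from $u$ to $v$. This path avoids $S$, by induction and Assumption 1. Since $z\to u$ in the true graph, $z$ and $u$ are m-connected given $S$ in $\mathcal G'$. Appending the directed path gives an open walk from $z$ to $v$, a contradiction.

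If $u$ is an immediate ancestor of $v$, removing $u$ from $S$ opens $z\to u\to v$. By F2 and the preceding paragraph, $u\prec' v$. Thus every ancestral set is self-identifying, and the step size is one. Theorem 1 gives the test bound.

For the lower bound, use Lemma 8 with paths of at least $p^{-1}\ln(10\,d_Xd_Z)$ vertices each. There is room for $N=\Omega(d_X/\log d_X)$ paths. With probability at least $0.9$, independently of $K$, every background variable has a child in every path. The success probability is therefore at most $0.1+(2q+1)/\binom Nk$, which forces $q=\Omega(N^k)$. ∎
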